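# Restarted Lookahead: Minimax Accuracy of Label-Free Prompt Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-free prompt optimization asks a model to propose revisions and uses agreement with an imperfect teacher to choose among them. Existing convergence rates typically assume that proposals improve the observed score, or that the score is unbiased. We assume instead that proposals are useful in terms of true accuracy, and determine how much of that usefulness can be recovered without labels. Let the teacher's error be at most $\eta$. Suppose that the positive part of a revision's accuracy gain is, on average, at least a fraction $\kappa$ of the remaining deficit. For small $\eta$ and $\kappa$ and a superpolynomial budget of $R$ proposals, the minimax accuracy deficit is
$$(1+o(1))\min\Big\{1,\ \frac{2\eta}{1-R^{-e\kappa}}\Big\}.$$
A simple method, restarted lookahead, attains this value. The lower bound applies to algorithms that see every student and teacher answer on every question. For fixed $\kappa$, any positive teacher error slows the convergence of the best archived prompt from exponential to a power law, whose exponent we identify exactly. Strict acceptance can stall at a deficit of order $\eta/\kappa$ under every budget.

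## 1 Introduction

A teacher's knowledge can be passed to a frozen student by searching for a good prompt. A proposer rewrites the current prompt, and an evaluator decides whether to keep the rewrite (Agrawal et al., 2025). When correct answers are unavailable, the evaluator can be agreement with the teacher. Knowledge-to-Prompt distillation (K2P; Zhang et al., 2026) works this way. It replaces its search parent only when agreement strictly improves, stores its revisions in an archive, and selects from that archive on reserved questions.

Zhang et al. observe that a revision can gain accuracy and lose agreement, because the teacher is wrong on the questions it repairs. Their main guarantee sets this difficulty aside by assuming that proposals keep improving agreement. Their analysis of proposals that improve accuracy on average leaves a residual in which the teacher's bias is divided by the progress rate. A basic question remains open: *if a proposer would succeed with gold labels, how well can one do with an imperfect teacher in their place?*

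There are two natural guesses. A teacher with error $\eta$ distorts any comparison by at most $2\eta$, so one might hope to lose only $2\eta$. On the other hand, a revision may gain only $\kappa$ times the current deficit, so the teacher can mask all progress once the deficit is about $\eta/\kappa$. We show that the answer moves between these scales as the number of proposals $R$ grows, following the curve
$$F(R)=\min\Big\{1,\ \frac{2\eta}{1-R^{-e\kappa}}\Big\}. \tag{1}$$
For $\eta\ll D\ll1$, reaching deficit $D$ therefore requires $\ln R\gtrsim 2\eta/(e\kappa D)$. With gold labels, $\kappa^{-1}\ln(1/D)$ proposals suffice. Our contributions are:

1. **An accuracy guarantee without progress in agreement.** Restarted lookahead judges chains of revisions instead of single revisions. Its finite-sample guarantee does not depend on the size of the prompt space (Theorem 1).
2. **Matching lower bounds with exact constants.** No algorithm improves on (1), even with unlimited unlabeled data and per-question responses (Theorem 2). For each fixed $\kappa$, we also find the exact power-law exponent for the best archived prompt (Theorem 3).
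3. **Consequences for the design of search.** Strict acceptance can amplify teacher error by $1/\kappa$ permanently. The exponential cost appears as soon as the expected damage of a revision may exceed its expected gain by a constant factor.

## 2 Related Work

**Guarantees for prompt search.** Zhang et al. (2026) introduced the setting, the separation of generation and selection gaps, and the progress and discrimination conditions that we adapt. Their argument for reserved selection is reused in Theorem 1. Ren et al. (2026) assume unbiased scores and a fixed gain with fixed probability. They show that expanding the best candidate takes linearly many steps, whereas expanding the latest candidate can take exponentially many. Our rollouts follow their second rule over a short horizon, and our lower bounds show that a biased evaluator makes its exponential cost unavoidable. Acharya et al. (2026) prove convergence for the scored objective. Hamm and Zhang (2026) certify acceptance rules when a correct verifier is available.

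**Search with misleading evaluations.** Kuraś et al. (2026) show that tests with bias at most $B$ lead to $2B$-local optima. Exponential dependence on heuristic error is classical for A* (Pearl, 1984; Dinh et al., 2007), and elitist selection can incur exponential costs (Doerr and Lengler, 2017). In those search models the evaluator returns one number per candidate. Here the algorithm also sees the answers behind each score, and a lower bound must respect the fact that accuracy is linear in those answers. Related amplification of error occurs with misspecified linear features (Lattimore et al., 2020).

**Drift and change of measure.** Our progress condition is a one-sided form of multiplicative drift (Doerr et al., 2012). The upper bound uses a change of measure in the spirit of Siegmund (1976). The lower bounds use the correlation of a majority with its inputs (O'Donnell, 2014), and one of them overlaps successive attempts as a de Bruijn graph does.

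## 3 Problem Setup

A question $x$ is drawn from a fixed distribution, and we regard decoding randomness as part of $x$. Its correct answer is $y(x)$, the teacher answers $T(x)$, and the student answers $S(x;p)$ under prompt $p\in\Pi$. Accuracy, agreement and the accuracy deficit are
$$J(p)=\Pr\{S(x;p)=y(x)\},\qquad \widetilde J(p)=\Pr\{S(x;p)=T(x)\},\qquad d(p)=\sup_{q\in\Pi}J(q)-J(p).$$
We assume $\Pr\{T(x)\ne y(x)\}\le\eta$. Hence $|J(p)-\widetilde J(p)|\le\eta$ for every $p$.

**Proposals.** Given a parent $p$, the proposer returns a random revision $q\in\Pi$. It may use feedback, teacher solutions and the history $\mathcal F$ of the run. For some $\kappa\in(0,1)$, every parent and every history, we assume
$$\mathbb E\big[(J(q)-J(p))_+\mid\mathcal F\big]\ \ge\ \kappa\,d(p). \tag{2}$$
This is the progress condition of Zhang et al. with true accuracy in place of empirical agreement, imposed at every parent. It does not restrict the harm done by unsuccessful revisions. If accuracy were observable, keeping the better of $p$ and $q$ would give expected deficit at most $(1-\kappa)^R$.

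**Algorithms.** The archive $\mathcal C$ starts with one prompt $p_0$. An algorithm may call the proposer $R$ times, each time on any archived prompt, and every output joins the archive. It may inspect $T(x)$ and $S(x;p)$ for archived $p$ on any number of sampled or chosen questions. It finally returns some $\hat p\in\mathcal C$. An algorithm *with $m$ gold labels* may also request $y(x)$ on $m$ questions of its choice.

**Objective.** The minimax deficit and the minimax generation gap are
$$\Delta^*(R)=\inf_{\text{label-free algorithms}}\ \sup_{\text{instances}}\mathbb E\,d(\hat p),\qquad G^*_m(R)=\inf_{\text{algorithms with }m\text{ labels}}\ \sup_{\text{instances}}\mathbb E\min_{p\in\mathcal C}d(p).$$
The suprema range over all tasks, teachers, students, initial prompts and proposers that satisfy the assumptions above.

## 4 Restarted Lookahead: Revising Before Judging

The method has $N$ stages. Stage $k$ starts from the parent $p_{k-1}$ and produces $p_k$.

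### 4.1 Rollouts without Acceptance

A *rollout* from $p$ calls the proposer $\ell$ times, first on $p$ and then on each successive output. No revision is rejected along the way. Stage $k$ runs $W$ rollouts from $p_{k-1}$. Its candidate set $\mathcal C_k$ consists of $p_{k-1}$ and all prompts on these rollouts.

### 4.2 Reserved Selection and Restart

Once $\mathcal C_k$ is fixed, the method draws $n$ fresh questions. The candidate with the highest empirical agreement becomes $p_k$. The output is $p_N$. In total, the method uses $NW\ell$ proposals and $Nn$ reserved questions.

## 5 Theoretical Analysis

**The cost of unchecked progress.** Let $s=s(\kappa)>0$ be the unique solution of
$$\max_{0\le\theta\le1}\theta(1-\theta)^s=\frac{s^s}{(1+s)^{1+s}}=\kappa. \tag{3}$$
The inequalities $(1+1/s)^s<e<(1+1/s)^{s+1}$ give $1/(e\kappa)-1<s<1/(e\kappa)$.

To interpret $s$, consider a proposer that closes a fraction $\theta$ of the deficit with probability $\kappa/\theta$. Dividing the deficit by $\Lambda$ requires a run of consecutive successes. For the worst $\theta$, such a run has probability about $\Lambda^{-s}$. The next lemma shows that no proposer is substantially worse.

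**Lemma 1 (Rollouts).** *Let $\Lambda>1$ and $\ell\ge\kappa^{-1}\ln(2\Lambda)$. Conditional on any history, a rollout from $p$ contains a prompt of deficit at most $d(p)/\Lambda$ with probability at least $\kappa\Lambda^{-s}/2$.*

**From agreement to accuracy.** We use a pairwise version of the discrimination condition of Zhang et al. For constants $\gamma\in(0,1]$ and $\omega\ge0$, it reads
$$\gamma\,d(q)-d(p)\le\widetilde J(p)-\widetilde J(q)+\omega\qquad\text{for all }p,q\in\Pi. \tag{4}$$
This always holds with $\gamma=1$ and $\omega=2\eta$, so it imposes no additional assumption.

**Theorem 1 (Accuracy of restarted lookahead).** *Let $\Lambda>1$ and $\ell\ge\kappa^{-1}\ln(2\Lambda)$, and define*
$$f=e^{-W\kappa\Lambda^{-s}/2},\qquad c=1-(1-f)(1-\Lambda^{-1}),\qquad \xi=\sqrt{\frac{\ln(W\ell+1)}{2n}}.$$
*Then $\mathbb E\min_{p\in\mathcal C_k}d(p)\le c\,\mathbb E\,d(p_{k-1})$ at every stage. If (4) holds and $c<\gamma$, then*
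$$\mathbb E\,d(p_k)\le\Big(\frac c\gamma\Big)^{k}+\frac{\omega+\xi}{\gamma-c}. \tag{5}$$

The theorem also covers noise that varies across questions, as in Massart and Nédélec (2006). Suppose answers are binary and $\sup_\Pi J=1$. Suppose also that, given the question text, the teacher errs with probability at most $\bar\eta<1/2$, independently of the student. Then (4) holds with $\gamma=1-2\bar\eta$ and $\omega=0$. For any $\Lambda>1/\gamma$ and large enough $W$, the deficit vanishes as $N,n\to\infty$, although no proposal is assumed to improve agreement. Appendix A proves these statements.

**The minimax law.** Write $\Xi=\kappa^{-1}\ln(1/\eta)$. This is the order of the budget that suffices to reach deficit $\eta$ with gold labels.

**Theorem 2 (Minimax accuracy).** *Let $\kappa\to0$, $\eta\to0$ and $R\to\infty$.*

*(a) We have $\Delta^*(R)\ge(1-o(1))F(R)$. If $\kappa\ln(2^mR)$ stays bounded, then*
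$$G_m^*(R)\ge(1-o(1))\,(2^mR)^{-e\kappa}F(2^mR).$$

*(b) If $\ln R/\ln\Xi\to\infty$, then*
$$\Delta^*(R)=(1+o(1))F(R).$$
*If in addition $\kappa\ln R$ stays bounded, then $G_0^*(R)=(1+o(1))R^{-e\kappa}F(R)$.*

*(c) If only $R\ge\Xi^4$, then $\Delta^*(R)\le(10+o(1))F(R)$.*

*Restarted lookahead attains the upper bounds. The lower bounds hold for binary answers.*

When $F(R)<1$, the law splits into a generation gap and a selection gap:
$$F(R)=\frac{2\eta}{R^{e\kappa}-1}+2\eta .$$
Further proposals reduce only the first term.

The lower bound hides a long path in a tree of prompts. It must meet two conflicting requirements. Condition (2) has to hold at every prompt, including those reached by a wrong turn. Yet neither the answers nor the proposer may reveal that a turn was wrong. We let the proposer retreat with small probability, and add a hidden accuracy bonus that makes a retreat useful after a wrong turn. Encoding the bonuses separately at each level would require too many teacher errors. A majority function encodes all of them at a cost of $o(\eta)$. Appendix B.3 gives the construction.

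**A fixed progress rate.** The exponent in (3) is exact for every $\kappa$, not only in the limit.

**Theorem 3 (Power law for generation).** *Fix $\kappa\in(0,1)$ and $\eta\in(0,1)$. As $R\to\infty$,*
$$G_0^*(R)=R^{-1/s+o(1)},\qquad G_m^*(R)\ge(2^mR)^{-1/s-o(1)}.$$
*In contrast, $G_0^*(R)\le(1-\kappa)^R$ when $\eta=0$.*

For example, $\kappa=1/4$ gives $s=1$. An arbitrarily small teacher error then changes the rate from at most $(3/4)^R$ to $R^{-1+o(1)}$. The upper bound uses a single stage and never consults the teacher. Thus an imperfect teacher does not improve the worst-case exponent at all.

**Resource conditions and scope.** These are worst-case results for a black-box proposer. The hard instances correlate the teacher's errors with the proposals, and practical proposers may be more benign. The sharp constants are asymptotic, and at polynomial budgets we determine $\Delta^*$ only within a constant factor. We report no experiments.

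## 6 Analysis

### 6.1 Strict Acceptance

An archive of rejected revisions does not help much if those revisions are never expanded.

**Proposition 1.** *If $\eta\le\kappa$, there is an instance satisfying (2) on which K2P's archive contains only prompts of deficit at least $\eta/\kappa-\eta$. This holds for every budget and every search set.*

*Proof.* Let the teacher be wrong exactly on a set $O$ of mass $\eta$. Let $E$ be a disjoint set of mass $\eta/\kappa-\eta$. Every initial prompt repeats the teacher's answer on $O$, is wrong on $E$, and is correct elsewhere. From such a prompt, the proposer returns a prompt $q$ that differs only by being correct on $O$. From $q$, it returns a perfect prompt. The first revision gains $\eta=\kappa\cdot(\eta/\kappa)$, so (2) holds. However, $q$ gains agreement on no question, so it never becomes the parent. ∎

In the regime $1\ll\ln R\ll1/\kappa$ with $F(R)<1$ and a superpolynomial budget, restarted lookahead improves on this floor by a factor of order $\ln R$. Theorem 2 shows that no method does better.

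### 6.2 Limited Damage

One might attribute the lower bound to catastrophic revisions. Call a proposer *$\lambda$-mild* if, at every parent and history,
$$\mathbb E[(J(p)-J(q))_+\mid\mathcal F]\le\lambda\,\mathbb E[(J(q)-J(p))_+\mid\mathcal F].$$

**Proposition 2 (Threshold at equal damage and gain).**

*(a) If $\lambda<1$, accepting every revision gives expected deficit at most $(1-(1-\lambda)\kappa)^R$, without any teacher.*

*(b) Let $\lambda>1$, $0<D\le1-\eta$, and $L=\lfloor\eta/((\lambda+1)\kappa(D+\eta))\rfloor\ge1$. Suppose*
$$2^m(R+1)\le\frac12\exp\Big(\frac{(\lambda-1)^2}{2(\lambda+1)^2}\,L\Big).$$
*Then for every algorithm with $m$ gold labels there is an instance with a $\lambda$-mild proposer on which, with probability at least $1/2$, every archived prompt has deficit at least $D$.*

The proof is in Appendix B.2. The second regime is relevant in practice. Of the 96 revisions tabulated by Zhang et al., 38 raise test accuracy and 56 lower it. Adding their reported changes gives about 279 points gained and 511 lost. Hu and Tang (2026) also find that most proposals after the first are harmful.

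### 6.3 Other Sources of Information

The lower bounds cover selection rules based on per-question results, such as the Pareto rule of GEPA (Agrawal et al., 2025). They also show that each gold label improves the bound on the generation gap by no more than a doubling of the proposal budget does. The hard instances for Theorem 2 have two further properties, verified in Appendix B.3.

**Ensembles do not close the generation gap.** All prompts that the search is likely to find are wrong on a common set of questions. Its mass is asymptotically the bound on the generation gap. Voting or routing among archived prompts cannot repair these errors.

**Informative agreement is not enough.** When $e\kappa\ln R\le1/3$, the instances satisfy the discrimination condition of Zhang et al. (their Equation 7) with $\gamma=1/2$ and $\omega=0$. The prompt with the highest agreement is then perfectly accurate. The obstacle is finding it. Their assumption of progress in agreement therefore does not follow from discrimination together with progress in accuracy.

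## 7 Conclusion

For a proposer that makes progress in true accuracy, we have determined the minimax cost of replacing gold labels by teacher agreement. Selection loses twice the teacher's error. Generation loses an additional $2\eta/(R^{e\kappa}-1)$, and restarted lookahead attains both terms. The exact constant for mild proposers remains open, as does a matching upper bound on the benefit of a few gold labels.

## Appendix A: Upper Bounds

### A.1 Proof of Lemma 1

Assume $d(p)>0$, since otherwise $p$ itself qualifies. Let $q_0=p,q_1,\dots,q_\ell$ be the rollout, with histories $\mathcal F_i$. Let $\tau$ be the first index with $d(q_\tau)\le d(p)/\Lambda$, or $\infty$ if there is none. For $1\le i\le\tau\wedge\ell$, set
$$\theta_i=\Big(1-\frac{d(q_i)}{d(q_{i-1})}\Big)_+\in[0,1],\qquad \bar\theta_i=\mathbb E[\theta_i\mid\mathcal F_{i-1}]\ge\kappa .$$
The product $Y=\prod_{i\le\tau\wedge\ell}\theta_i/\bar\theta_i$ has mean one. Let $\mathbb P'$ be the probability measure with density $Y$.

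Under $\mathbb P'$, every step up to $\tau\wedge\ell$ has $\theta_i>0$, and hence $d(q_i)=(1-\theta_i)d(q_{i-1})$. By Jensen's inequality, on $\{\tau\ge i\}$,
$$\mathbb E'[\theta_i\mid\mathcal F_{i-1}]=\mathbb E[\theta_i^2\mid\mathcal F_{i-1}]/\bar\theta_i\ge\bar\theta_i\ge\kappa .$$
Induction gives $\mathbb E'[d(q_\ell)\mathbf 1\{\tau>\ell\}]\le(1-\kappa)^\ell d(p)$. Since $d(q_\ell)>d(p)/\Lambda$ on $\{\tau>\ell\}$, we obtain
$$\mathbb P'(\tau>\ell)\le\Lambda(1-\kappa)^\ell\le1/2 .$$

By (3), $\theta/\kappa\le(1-\theta)^{-s}$ for all $\theta\in[0,1)$. We use this for the steps before $\tau$, and $\theta_\tau\le1$ for the last step. On $\{\tau\le\ell,\ Y>0\}$,
$$Y\le\frac1\kappa\prod_{i<\tau}(1-\theta_i)^{-s}=\frac1\kappa\Big(\frac{d(p)}{d(q_{\tau-1})}\Big)^s\le\frac{\Lambda^s}{\kappa}.$$
Therefore $1/2\le\mathbb E[Y\mathbf 1\{\tau\le\ell\}]\le\kappa^{-1}\Lambda^s\,\mathbb P(\tau\le\ell)$. ∎

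### A.2 Proof of Theorem 1

By Lemma 1, all $W$ rollouts of a stage miss the target $d(p_{k-1})/\Lambda$ with conditional probability at most $f$. The parent is always a candidate. This gives the first claim.

Now condition on the history that fixes $\mathcal C_k$, and let $p^\circ$ minimize $d$ over this set. Let $Z_p$ be the empirical agreement of $p$ minus $\widetilde J(p)$. The selection rule gives
$$\widetilde J(p^\circ)-\widetilde J(p_k)\le\max_{p\in\mathcal C_k}Z_p-Z_{p^\circ}.$$
Each $Z_p$ has mean zero, and $\mathbb E e^{aZ_p}\le e^{a^2/(8n)}$ for $a>0$ (Hoeffding, 1963). Hence
$$\mathbb E\max_pZ_p\le\inf_{a>0}\Big\{\frac{\ln(W\ell+1)}a+\frac a{8n}\Big\}=\xi .$$
Applying (4) to $p^\circ$ and $p_k$ yields
$$\gamma\,\mathbb E\,d(p_k)\le c\,\mathbb E\,d(p_{k-1})+\xi+\omega .$$
Iterating from $d(p_0)\le1$ proves (5). ∎

For noise that varies across questions, let $\eta(x)\le\bar\eta$ be the teacher's conditional error probability. Then
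$$\mathbb E[1-\eta(x)]-\widetilde J(p)=\mathbb E\big[(1-2\eta(x))\mathbf 1\{S(x;p)\ne y(x)\}\big].$$
When $\sup_\Pi J=1$, the right side lies between $(1-2\bar\eta)d(p)$ and $d(p)$. This gives (4) with $\gamma=1-2\bar\eta$ and $\omega=0$.

### A.3 Upper Bounds in Theorems 2 and 3

**Theorem 2(b).** Put $t=e\kappa\ln R$, so that $t\ge\kappa$. Fix $\varepsilon\in(0,1/4)$ and choose
$$N=\ell=\lfloor R^{\varepsilon/3}\rfloor,\qquad W=\lfloor R^{1-2\varepsilon/3}\rfloor,\qquad n=\Big\lceil\frac{\ln(R+1)}{2\varepsilon^2\eta^2}\Big\rceil .$$
The budget is respected, and $\xi\le\varepsilon\eta$. Apply Theorem 1 with $\Lambda=e^{(1-\varepsilon)t}$, $\gamma=1$ and $\omega=2\eta$.

Since $s<1/(e\kappa)$, we have $\Lambda^s\le R^{1-\varepsilon}$. The growth condition on $R$ then gives $f\to0$. It also gives $\ell\ge\kappa^{-1}+e\ln R\ge\kappa^{-1}\ln(2\Lambda)$ eventually. By concavity,
$$1-c\ge(1-o(1))(1-\varepsilon)(1-e^{-t})\ge\kappa/4 ,$$
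so $c^{N-1}=o(\eta)$. Thus (5), together with $d\le1$, bounds both $\mathbb E\,d(p_N)$ and $\mathbb E\,d(p_{N-1})$ by $(1+O(\varepsilon))F(R)$.

The generation gap is at most $c\,\mathbb E\,d(p_{N-1})$, and $c\le e^{-(1-\varepsilon)t}+o(1)$. Letting $\varepsilon\to0$ proves both upper bounds.

**Theorem 2(c).** Repeat the argument with $N=\ell=\lfloor R^{0.3}\rfloor$, $W=\lfloor R^{0.4}\rfloor$ and $\Lambda=e^{t/10}$. Now $\Lambda^s\le R^{0.1}$ and $\Xi\le R^{0.25}$. Again $f\to0$, the rollouts are long enough, and $c^N=o(\eta)$. The factor ten comes from $1-e^{-t/10}\ge(1-e^{-t})/10$.

**Theorem 3.** Use one stage with
$$\Lambda^s=R/(\ln R)^3,\qquad W=\lceil2\kappa^{-1}\Lambda^s\ln\Lambda\rceil,\qquad \ell=\lceil\kappa^{-1}\ln(2\Lambda)\rceil .$$
Then $W\ell\le R$ for large $R$, and $f\le1/\Lambda$. The expected generation gap is at most $c\le2/\Lambda=R^{-1/s+o(1)}$.

If $\eta=0$, agreement equals accuracy. Comparing each revision with its parent on $n$ fresh questions and letting $n\to\infty$ gives the bound $(1-\kappa)^R$. ∎

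## Appendix B: Lower Bounds

Throughout, answers are binary and the teacher always answers $0$. This is only a normalization, since a common random bit can be added to all answers. The proposers ignore feedback. For strings, $v\preceq z$ means that $v$ is a prefix of $z$.

### B.1 Two Tools

Consider instances indexed by $z$ in a finite set $\mathcal Z$. They share the question distribution, the teacher, and a set $\Pi_0\ni p_0$ of prompts whose answers do not depend on $z$. They also share a Markov kernel $Q_0$ on $\Pi_0$. Each $p\in\Pi_0$ has a set $\mathcal N(p)\subseteq\mathcal Z$ of density at most $\varrho$. In instance $z$, the proposer follows $Q_0$ at every $p\in\Pi_0$ with $z\notin\mathcal N(p)$. A *hit* occurs if some $p$ with $z\in\mathcal N(p)$ enters the archive.

**Lemma 2 (Hidden index).** *Let $z$ be uniform. An algorithm with $m$ gold labels has a hit with probability at most $2^m(R+1)\varrho$. Without a hit, its archive lies in $\Pi_0$. If $m=0$, its output coincides, unless there is a hit, with a random element of $\Pi_0$ that is independent of $z$.*

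*Proof.* Fix the randomness of the algorithm, of the sampled questions and of $Q_0$. For each of the $2^m$ strings of label responses, simulate the algorithm with those responses and with proposer $Q_0$. These runs do not depend on $z$, and each archives at most $R+1$ prompts. The real run coincides with one of them up to and including its first hit. A hit therefore requires $z$ to lie in a fixed union of at most $2^m(R+1)$ sets $\mathcal N(p)$. For $m=0$, the last claim follows by taking the output of the single simulated run. ∎

The proof remains valid if the algorithm is told $Q_0$ and all answers of all prompts in $\Pi_0$.

**Lemma 3 (Encoding prefix functions).** *Let $\mathcal Z$ consist of the strings of length $H$ over a finite alphabet. There are a question distribution, balanced binary truths $y_z$, and a number $\mu\ge(3(H+1))^{-1/2}$ with the following property. For every function*
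$$g(z)=\sum_v\alpha_v\mathbf 1[v\preceq z]\qquad\text{with}\qquad\sum_v|\alpha_v|\le1,$$
*some answer rule that does not depend on $z$ has error probability $\frac12-\frac\mu2g(z)$ against $y_z$, for all $z$.*

*Proof.* Write answers as signs. A question consists of independent uniform signs $\sigma_v$ for all strings $v$ of length at most $H$, two further independent signs, and an independent uniform number. Let $X_z=\sum_{v\preceq z}\sigma_v$, a sum of $H+1$ signs. Let $y_z$ be the sign of $X_z$, with the first additional sign breaking ties.

By symmetry and independence, $\mathbb E[\sigma_vy_z]=\mu\mathbf 1[v\preceq z]$, where $\mu=\mathbb E|X_z|/(H+1)$. Hölder's inequality gives
$$\mathbb E|X_z|\ge(\mathbb EX_z^2)^{3/2}/(\mathbb EX_z^4)^{1/2}\ge\sqrt{(H+1)/3}.$$
The rule uses the uniform number to answer $\operatorname{sign}(\alpha_v)\sigma_v$ with probability $|\alpha_v|$. Otherwise it answers with the second additional sign. Its correlation with $y_z$ is $\mu g(z)$. ∎

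### B.2 Proof of Proposition 2

For (a), mildness and (2) give $\mathbb E[d(q)\mid\mathcal F]\le(1-(1-\lambda)\kappa)d(p)$. Iterate this inequality.

For (b), let $\mathcal Z=\Pi_0=\{0,1\}^L$. Take $L$ disjoint blocks of questions, each of mass $\eta/L$. The truth is $z_i$ on block $i$ and $0$ elsewhere, so the teacher's error is at most $\eta$. Prompt $p$ answers $p_i$ on block $i$. It is wrong on a further fixed set of mass $D$ and correct on the rest. Add a perfect prompt $p^*$, which the proposer leaves unchanged. If $p$ and $z$ are at Hamming distance $k$, then $d(p)=D+k\eta/L$.

The kernel $Q_0$ flips a uniformly chosen coordinate. Let $\mathcal N(p)$ consist of those $z$ with $k<L/(\lambda+1)$. For such $z$, the proposer returns $p^*$. Otherwise, its expected positive gain is
$$\frac{k\eta}{L^2}\ge\frac{\eta}{(\lambda+1)L}\ge\kappa(D+\eta)\ge\kappa\,d(p).$$
The ratio of expected damage to expected gain is $(L-k)/k\le\lambda$. Hoeffding's inequality bounds the density of $\mathcal N(p)$ by $\exp(-L(\lambda-1)^2/(2(\lambda+1)^2))$. Lemma 2 completes the proof. ∎

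### B.3 Proof of Theorem 2(a)

Write $R'=2^mR$ and $t=e\kappa\ln R'$. By passing to subsequences, we may assume that either $t\to\infty$ or $t\le t_0$ for a constant $t_0$.

**The case $t\to\infty$.** Only the claim for $\Delta^*$ applies, with $m=0$ and $F(R)\sim2\eta$. Let $K=\lfloor1/\kappa\rfloor$. A question consists of independent Bernoulli($\eta$) bits $b_1,\dots,b_K$. Prompt $i$ answers $b_i$, the truth is $b_z$, and the proposer returns a uniform prompt.

Every prompt other than $z$ has deficit $2\eta(1-\eta)$, and (2) holds because $1/K\ge\kappa$. Nothing observable depends on $z$. For uniform $z$, the expected deficit is therefore $2\eta(1-\eta)(1-1/K)\sim2\eta$.

We now assume $t\le t_0$ and fix $\varepsilon\in(0,1/100)$. Implied constants may depend on $\varepsilon$ and $t_0$, and inequalities are asserted for sufficiently late terms of the sequence.

**Parameters.** Let $B=\lceil2(1+t_0)e^{2t_0}/\varepsilon^2\rceil$. Put $n_j=\lceil e^{B-j}\rceil$ for $0\le j\le B$, and $M=n_0$. For $0\le j<B$, define
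$$r_j=\frac{n_{j+1}}{n_j},\qquad\theta_j=\frac{\kappa}{(1-\varepsilon)r_j}.$$
Since $1/r_j\le e+e^{-(B-j-1)}$, we have $\sum_j1/r_j\le eB+2$. Set
$$H=\Big\lceil\frac{(1+\varepsilon)\ln R'}{B}\Big\rceil,\qquad\Delta=(1-10\varepsilon)F(R').$$
Then $H\to\infty$, $M^H\ge R'^{\,1+\varepsilon}$ and $\eta\le\Delta\le1-10\varepsilon$.

Define $a_0=\Delta$ and $a_{i+1}=(1-\theta_{i\bmod B})a_i$ for $0\le i<HB$. Since $\max_j\theta_j\to0$,
$$\ln\frac{a_0}{a_{HB}}\le(1+o(1))\frac{H\kappa(eB+2)}{1-\varepsilon}\le(1+3\varepsilon)t .$$
It follows, using concavity for the second bound, that
$$a_{HB}\ge\Delta e^{-(1+3\varepsilon)t}\ge\eta e^{-2t_0},\qquad \Delta-a_{HB}\le(1+3\varepsilon)\Delta(1-e^{-t})\le(1-7\varepsilon)\,2\eta. \tag{6}$$

Finally, let
$$\nu=2\kappa\Delta/\varepsilon,\qquad\beta=\Delta\sum_j\theta_j,\qquad P=\nu+\beta .$$
The sequence $a_i$ falls by at most $\beta$ over any $B$ consecutive steps. The inequality $t/(1-e^{-t})\le1+t$ gives $\Delta t\le2(1+t_0)\eta$, and hence $\kappa\Delta H\le(1+t_0)\eta/B$. By the choice of $B$,
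$$H\nu\le\varepsilon e^{-2t_0}\eta,\qquad P=O(\eta/H). \tag{7}$$

**Prompts and proposer.** The hidden index is $z\in[M]^H$. A prompt in $\Pi_0$ is a pair $p=(u,A)$, where $u\in[M]^h$ with $h<H$, and $A\subseteq[M]$ has size $n_j$ for some $j<B$. Its *level* is $i(p)=hB+j$. We also include *leaves* $(u,[M])$ with $h=H$, at level $HB$. The initial prompt is $(\varnothing,[M])$.

A non-leaf is *on course* if $u\preceq z$ and $z_{h+1}\in A$. A leaf is on course if $u=z$. The proposer has two moves.

- A *forward move* replaces $A$ by a uniform subset of size $n_{j+1}$. If the result is a singleton $\{b\}$, the new prompt is $(ub,[M])$.
- A *retreat* returns $(u^-,[M])$, where $u^-$ deletes the last letter of $u$, and $\varnothing^-=\varnothing$.

At a non-leaf, $Q_0$ moves forward with probability $1-\varepsilon$ and otherwise retreats. At a leaf, it retreats. The actual proposer differs from $Q_0$ only at the leaf $z$. There it returns a perfect prompt $p^*$, which it subsequently leaves unchanged.

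**Deficits and progress.** Let $k$ be the length of the common prefix of $u$ and $z$. We will choose the answers so that
$$d(p)=\begin{cases}a_{i(p)}&\text{if }p\text{ is on course},\\ a_{kB}+P+\nu(h-k)&\text{otherwise.}\end{cases} \tag{8}$$
By (7), all these values are at most $\Delta+2\varepsilon\eta\le2\Delta$.

We first check that (8) implies (2). From an on-course non-leaf, a forward move stays on course with probability $r_j$. The expected positive gain is thus at least $(1-\varepsilon)r_j\theta_ja_{i(p)}=\kappa\,d(p)$. The on-course leaf gains its entire deficit.

From an off-course prompt, a retreat gains at least $\nu$ in each of the three possible cases:

- If $k\le h-2$, the retreat stays off course with the same $k$, and gains $\nu$.
- If $k=h-1$, it lands on course at level $kB$, and gains $P+\nu$.
- If $k=h$, it lands on course at level $\max(h-1,0)B$, and gains at least $P-\beta=\nu$.

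The expected positive gain is therefore at least $\varepsilon\nu=2\kappa\Delta\ge\kappa\,d(p)$.

**Answers.** Define
$$C(k)=\Delta-a_{kB}+\nu k,\qquad g_p(z)=(P+a_{hB}-a_{i(p)})\,\mathbf 1[p\text{ is on course}].$$
Then (8) is equivalent to
$$d(p)=\Delta+P+\nu h-C(k)-g_p(z). \tag{9}$$
The function $C$ is increasing, with $C(0)=0$. By (6) and (7), $C(H)\le(1-6\varepsilon)2\eta$. We realize (9) using three disjoint regions of questions.

*Region 1 supplies the term $-C(k)$.* It has mass $\varepsilon$. Choose $\pi<1/2$ with $2\pi(1-\pi)\varepsilon=C(H)$, and note that $\pi\to0$. A question has a slot $i\in[H]$, drawn with probability $(C(i)-C(i-1))/C(H)$. It also has independent Bernoulli($\pi$) bits $b_v$ for all $v\in[M]^i$.

The truth is $b_{z_{1:i}}$. The prompt answers $b_{u_{1:i}}$ if $i\le h$, and $0$ otherwise. Its conditional error is $0$ for $i\le k$, is $2\pi(1-\pi)$ for $k<i\le h$, and is $\pi$ for $i>h$. Its error mass in this region is therefore $U(h)-C(k)$, where
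$$U(h)=C(h)+\frac{C(H)-C(h)}{2(1-\pi)}\in[0,C(H)].$$
The teacher's error mass is $\varepsilon\pi=C(H)/(2(1-\pi))\le(1-5\varepsilon)\eta$.

*Region 2 supplies the term $-g_p(z)$.* The on-course indicator equals $\sum_{b\in A}\mathbf 1[ub\preceq z]$ for a non-leaf, and $\mathbf 1[u\preceq z]$ for a leaf. Its multiplier in $g_p$ lies in $[P,2P]$. Lemma 3 thus applies to $g_p/(2PM)$.

Give this region mass $w=4PM/\mu$. The prompt's error mass is then $w/2-g_p(z)$, and the teacher's is $w/2$. By (7), $w=O(\eta/\sqrt H)=o(\eta)$.

*Region 3 supplies the remaining terms, which do not depend on $z$.* It is an interval of mass $1-\varepsilon-w$ on which the truth is $0$. The prompt answers $1$ exactly on the initial segment of mass
$$V(h)=\Delta+P+\nu h-U(h)-w/2 .$$
This is feasible, because (6) and (7) give
$$V(h)\ge a_{HB}-H\nu-w/2\ge(1-2\varepsilon)a_{HB},\qquad V(h)\le\Delta+2\varepsilon\eta\le1-\varepsilon-w. \tag{10}$$

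The three error masses add up to the right side of (9). Since $p^*$ is perfect, this sum is the deficit. The teacher's total error is at most $(1-5\varepsilon)\eta+w/2\le\eta$. No answer of a prompt in $\Pi_0$ depends on $z$.

**Conclusion.** Apply Lemma 2 with $\mathcal N(p)=\{u\}$ for leaves and $\mathcal N(p)=\varnothing$ otherwise. A hit has probability at most $2R'M^{-H}\le2R'^{\,-\varepsilon}=o(1)$. Without a hit, every archived prompt has deficit at least $a_{HB}$. Hence
$$G_m^*(R)\ge(1-o(1))(1-10\varepsilon)e^{-3\varepsilon t_0}\,e^{-t}F(R').$$

Now let $m=0$. For a prompt independent of $z$, we have $\mathbb E\,k\le\sum_{i\ge1}M^{-i}\le1$. Equation (8) gives $d(p)\ge\Delta-(k+1)\beta$, so its expected deficit is at least $\Delta-2\beta$. The actual output differs from such a prompt with probability $o(1)$, and all deficits are at most $2\Delta$. Since $\beta=o(\Delta)$,
$$\Delta^*(R)\ge(1-o(1))(1-10\varepsilon)F(R).$$
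Letting $\varepsilon\to0$ proves part (a). Together with Appendix A.3, this proves Theorem 2. ∎

**The claims in Section 6.3.** By (10), all prompts in $\Pi_0$ are wrong on a common segment of mass $(1-2\varepsilon)a_{HB}$. This proves the claim about ensembles.

If $t\le1/3$, then (6) gives $a_{HB}\ge4\eta$. For every $p\in\Pi_0$,
$$\widetilde J(p^*)-\widetilde J(p)\ge d(p)-2\eta\ge d(p)/2 .$$
Thus $p^*$ maximizes agreement, and the discrimination condition holds with $\gamma=1/2$ and $\omega=0$.

### B.4 Lower Bound in Theorem 3

When $\kappa$ is fixed, retreats would use a constant share of the proposer's probability. We avoid them by letting each prompt carry one attempt at every level.

Put $\theta=1/(1+s)$ and $r=(1-\theta)^s\in(1/e,1)$. By (3), $r\theta=\kappa$. Fix an integer $n$ such that $\bar r=r+1/n<1$. Let $L$ be the least integer with $2^m(R+1)\bar r^L\le1/2$. Set $h_0=\lceil\log_2n\rceil$, $H=h_0+2L$ and $\mathcal Z=\{0,1\}^H$.

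**Cells.** The cell of level $0$ is $\{0,1\}^{h_0}$. To form a *child* of a cell $A$, first take a uniform subset of size $\lceil r|A|\rceil$. Then, while fewer than $n$ strings remain, replace every string by its two one-bit extensions. At most two such rounds are needed, because $r>1/4$. The possible children of level-$i$ cells are the cells of level $i+1$.

Every cell has at least $n$ and fewer than $2n$ strings, all of the same length. Say that $A$ *covers* $z$ if it contains a prefix of $z$. If $A$ covers $z$, its random child does so with probability at least $r$. A cell of level $i\le L$ covers at most a fraction $\bar r^{\,i}$ of $\mathcal Z$.

**Prompts and proposer.** A prompt is a tuple $p=(A_0,\dots,A_L)$, where $A_i$ is any cell of level $i$. The initial prompt is any fixed tuple. For every $z$, the proposer returns
$$\big(A_0,\ \mathrm{child}(A_0),\ \dots,\ \mathrm{child}(A_{L-1})\big).$$
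Let $i_z(p)$ be the largest $i$ such that $A_i$ covers $z$. Put $a_i=(1-\theta)^i$ for $i<L$, and $a_L=0$. Define $g_p(z)=1-a_{i_z(p)}$.

**Answers.** Let $\mathcal U$ contain the empty string and all strings in the cells of $p$. Then $|\mathcal U|\le K:=2n(L+1)$. For $v\in\mathcal U$, let $\phi(v)=1-a_i$, where $i$ is the largest index such that $A_i$ contains a prefix of $v$. Take $i=0$ if there is no such index. Then $g_p(z)$ is the value of $\phi$ at the longest prefix of $z$ in $\mathcal U$.

Set $\alpha_\varnothing=\phi(\varnothing)$. For other $v\in\mathcal U$, set $\alpha_v=\phi(v)-\phi(v')$, where $v'$ is the longest proper prefix of $v$ in $\mathcal U$. Telescoping gives
$$g_p(z)=\sum_{v\in\mathcal U}\alpha_v\mathbf 1[v\preceq z],\qquad|\alpha_v|\le1 .$$

Apply Lemma 3 to $g_p/K$ on a region of mass $\eta$. Elsewhere, let the truth and all answers be $0$. The teacher's error is $\eta/2$, and
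$$J(p)=1-\eta/2+\delta g_p(z),\qquad\delta=\frac{\eta\mu}{2K}.$$
For every $z$, some prompt has $i_z(p)=L$. Therefore $d(p)=\delta a_{i_z(p)}$.

**Conclusion.** Suppose $i_z(p)=i<L$. With probability at least $r$, the child of $A_i$ covers $z$, and the revision closes at least a fraction $\theta$ of the deficit. Since $r\theta=\kappa$, condition (2) holds.

Apply Lemma 2, with $\mathcal N(p)$ the set of indices covered by $A_L$. With probability at least $1/2$ there is no hit, and the generation gap is at least $\delta(1-\theta)^L=\delta r^{L/s}$. Here $\delta=\Omega(L^{-3/2})$ and $L=(1+o(1))\ln(2^mR)/\ln(1/\bar r)$. Consequently,
$$G_m^*(R)\ge(2^mR)^{-\frac1s\cdot\frac{\ln r}{\ln\bar r}-o(1)} .$$
Letting $n\to\infty$, so that $\bar r\to r$, proves the lower bound. ∎
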